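\documentclass{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xifin}{\Xi_{\mathrm{fin}}}
\newcommand{\psd}{\R^{d\times d}_{\mathrm{psd}}}
\newcommand{\pd}{\R^{d\times d}_{\mathrm{pd}}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{Linearly convergent adaptive discretization algorithms for optimal experimental design on arbitrary compact design spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

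\begin{document}
\maketitle

\begin{abstract}
\noindent
Schmid, Seufert and Bortz proved that adaptive discretization algorithms for optimal experimental design converge linearly if the design space is finite and the criterion is smooth and strongly convex. Their rate depends on a pyramidal width and a condition number. We show that a deterministic rescaling of the violator search makes these assumptions unnecessary. The resulting algorithms, with and without exchange, converge linearly on every compact design space and for every convex, lower semicontinuous criterion with a sensitivity function. The rate is bounded in terms of the number $d$ of model parameters alone, and no nondegeneracy of the optimum is needed. With exchange, no discretization has more than $d(d+1)/2+1$ points. Without exchange, the subproblems may be solved with fixed relative accuracy, and the E-criterion is covered as well.
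\end{abstract}

\section{Introduction}

This paper is about the speed at which locally optimal experimental designs can be computed. Let $f(x,\theta)$ be a prediction model with $d$ parameters, $\overline\theta$ a reference parameter value, and $\varsigma$ the covariance matrix of the measurement errors. An experiment at a point $x$ of the design space $X$ yields the information
$m(x):=D_\theta f(x,\overline\theta)^\top\varsigma^{-1}D_\theta f(x,\overline\theta)$.
A design is a probability measure $\xi$ on $X$. Given a convex criterion $\Psi$, one wants to solve
\begin{align}\label{eq:oed}
\Psi^*:=\min_{\xi\in\Xi(X)}\Psi(M(\xi)),\qquad M(\xi):=\int_X m\dd\xi .
\end{align}

The adaptive discretization algorithm of Yang, Biedermann and Tang~\cite{YBT} alternates between two tasks. It solves~\eqref{eq:oed} on a finite set $X^k$, which gives a design $\xi^k$. It then minimizes the sensitivity function $\psi_k$ of $\xi^k$ over $X$. Points with $\psi_k(x)<0$ are called violators, and a minimizer $x^k$ is called a strongest violator. The next discretization is $\supp\xi^k\cup\{x^k\}$ in the version with exchange and $X^k\cup\{x^k\}$ in the version without exchange. Both are fully corrective Frank--Wolfe methods~\cite{Ho,LJ}.

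Schmid, Seufert and Bortz~\cite{SSB} proved an $O(1/k)$ bound for locally smooth criteria. Their main result (Theorem~3.22 of~\cite{SSB}) is the estimate
\begin{align}\label{eq:ssb}
\Psi(M(\xi^k))-\Psi^*\le r_0^k\big(\Psi(M(\xi^0))-\Psi^*\big),\qquad
r_0\le 1-\min\Big\{\frac12,\frac{\mu}{L}\,\frac{\operatorname{pwidth}(m(X))^2}{\operatorname{diam}(m(X))^2}\Big\},
\end{align}
where $\operatorname{pwidth}$ is the pyramidal width of~\cite{LJ}. It assumes that $m(X)$ is finite, that $\Psi$ is finite, $L$-smooth and $\mu$-strongly convex on all of $M(\Xi(X))$, and that both subproblems are solved exactly. The bound on $r_0$ tends to $1$ under grid refinement (Example~\ref{ex:grid}).

The linear rates we know of for related methods also need special structure. For the D-criterion, away-step methods converge linearly on finite design spaces~\cite{AST,Zh}. For infinitely many candidate points, eventual linear convergence is proved in~\cite{PW,FGW,BCFW} under nondegeneracy assumptions. In design terms, these ask for an optimal sensitivity function with finitely many, suitably independent zeros and quadratic growth around them. Garber~\cite{Ga} dispenses with strict complementarity on the spectrahedron. On general compact convex sets, Pokutta~\cite{Po} obtains $o(1/k)$ when the optimum is the only minimizer of the linearized problem. Convergence and termination for constrained design problems are shown in~\cite{SSSSK}.

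\subsection{Contributions of this paper}

We keep the discretized design problem and the two rules for forming $X^{k+1}$, and we change only the way a violator is selected. Without exchange, we minimize $\psi_k/\rho_k$, where $\rho_k$ is a positive weight built from earlier sensitivity functions (Algorithm~\ref{algo:1}). With exchange, we expand $\psi_k$ in an adaptively chosen basis of nonnegative functions and round its coefficients upwards before searching (Algorithm~\ref{algo:2}). For both algorithms we prove
\begin{align}\label{eq:intro}
\Psi(M(\xi^k))-\Psi^*\le Cr^k
\end{align}
with a factor $r<1$ that can be chosen to depend only on $d$ (Theorem~\ref{thm:main}). The design space may be any compact metric space, and $m$ need only be continuous. The criterion may take the value $\infty$ and need be neither $L$-smooth nor strictly convex. Under such assumptions, \cite{SSB} gives no rate. For the D- and A-criteria we obtain
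\begin{align}
\operatorname{eff}(\xi^k)\ge 1-4n\,r^k,\qquad n\le d(d+1)/2+1,
\end{align}
which contains no further constant of the model or the design space. Without exchange, we also allow inexact subproblems and nondifferentiable criteria (Theorem~\ref{thm:inexact}).

The result has three limitations. First, we assert nothing about the unmodified strongest-violator rule on infinite design spaces. Second, our bound on $1/(1-r)$ is $n^{O(n)}$ without exchange and $n^{O(n^2)}$ with exchange, so \eqref{eq:ssb} can be better on a given finite space. Without exchange, one extra point per iteration secures both estimates (Section~\ref{sec:inexact}). A polynomial bound with exchange looks hard, because the exchange method for quadratic objectives already generalizes the simplex method~\cite{DM}. Third, we do not improve the oracle complexity of convex optimization. Cutting-plane methods~\cite{Va,LSW} converge linearly with constants polynomial in $n$, but they query centers of localization sets. What is new here, to our knowledge, is an instance-independent linear rate for iterations driven by the solutions of the discretized problems, even when every point outside the current support is forgotten.

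Several ingredients have precedents. Pricing against a feasible dual point goes back to Veinott~\cite{Ve} and is used to stabilize column generation~\cite{We,BN}. Rescaling when all violations are shallow, with a volume as potential, comes from rescaling algorithms for conic feasibility~\cite{DV,DVZ}. Our basis update resembles the simplices method of Yamnitsky and Levin~\cite{YL}. Packing arguments are standard for cutting-plane methods and also appear in Theorem~3.9 of~\cite{SSB}. We combine these ideas so that packing is only needed at one fixed relative scale. Upward rounding then replaces the packing argument when old points are discarded.

\subsection{Conventions on notation}

We write $\psd$ and $\pd$ for the positive semidefinite and positive definite $d\times d$ matrices. For closed $F\subset X$, the set $\Xi(F)$ consists of the Borel probability measures supported in $F$, and $\Xifin(F)$ of those with $\Psi(M(\xi))<\infty$. Inequalities between functions hold pointwise on $X$ unless a subset is named. The set of iteration indices of an algorithm is denoted by $K$.

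\section{Setting and preliminaries}

In this section, we state the assumptions and prepare the volume estimate behind both convergence proofs.

\subsection{Setting}

\begin{cond}\label{cond:1}
$X$ is a compact metric space, $m\in C(X,\psd)$, and $\Psi:\psd\to\R\cup\{\infty\}$ is convex and lower semicontinuous with $\Xifin(X)\neq\emptyset$.
\end{cond}

\begin{cond}\label{cond:2}
Every $\xi\in\Xifin(X)$ has a sensitivity function, that is, a function $\psi_\xi\in C(X,\R)$ with
\begin{align}\label{eq:sens}
\lim_{t\searrow0}\frac{\Psi\big((1-t)M(\xi)+tM(\eta)\big)-\Psi(M(\xi))}{t}=\int_X\psi_\xi\dd\eta\qquad(\eta\in\Xi(X)).
\end{align}
\end{cond}

These conditions follow from Conditions~3.1 and~3.2 of~\cite{SSB}. For closed nonempty $F\subset X$, the set $M(\Xi(F))=\operatorname{conv}m(F)$ is compact. Hence \eqref{eq:oed} and all its discretizations have solutions. We fix an optimal design $\xi^*$ on $X$.

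Let $\Lc\subset C(X,\R)$ be the span of the constant function $1$ and the entries of $m$, and put
\begin{align}
n:=\dim\Lc\le d(d+1)/2+1 .
\end{align}
If $n=1$, then $m$ is constant and every design is optimal. We therefore assume $n\ge2$.

\subsection{Some technical preliminaries}

\begin{lm}\label{lm:ref}
Suppose Condition~\ref{cond:1} holds. There are points $z_1,\dots,z_n\in X$ and a basis $\ell_1,\dots,\ell_n$ of $\Lc$ with $\ell_i(z_j)=\delta_{ij}$ and $|\ell_i|\le2$. Any such basis satisfies $\sum_i\ell_i=1$.
\end{lm}

\begin{proof}
Take any basis $(e_i)$ of $\Lc$ and maximize $|\det(e_i(z_j))|$ over the compact set $X^n$. The maximum is positive because the $e_i$ are linearly independent. By Cramer's rule, the associated Lagrange basis even satisfies $|\ell_i|\le1$. Interpolating $1\in\Lc$ gives the last assertion.
\end{proof}

We allow the constant $2$ because such points form an approximate barycentric spanner, which can be computed by $O(n^2\log n)$ optimizations of functions from $\Lc$ over $X$~\cite{AK}. We fix them from now on. Algorithm~\ref{algo:1} does not need to know them.

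\begin{lm}\label{lm:sens}
Suppose Conditions~\ref{cond:1} and~\ref{cond:2} hold, and let $\xi\in\Xifin(X)$.
\begin{itemize}
\item[(i)] $\psi_\xi\in\Lc$, and $\int\psi_\xi\dd\eta\le\Psi(M(\eta))-\Psi(M(\xi))$ for all $\eta\in\Xi(X)$. In particular, $\xi$ is optimal if $\psi_\xi\ge0$.
\item[(ii)] If $\xi$ is optimal on a finite set $F$, then $\psi_\xi\ge0$ on $F$ and $\psi_\xi=0$ on $\supp\xi$.
\item[(iii)] If $\psi_\xi(x)<0$, then some design on $\supp\xi\cup\{x\}$ has a strictly smaller criterion value than $\xi$.
\end{itemize}
\end{lm}

\begin{proof}
For $x\in X$, the signed measure $\sigma:=\delta_x-\sum_j\ell_j(x)\delta_{z_j}$ annihilates $\Lc$. If $\sigma\ne0$, its positive and negative parts therefore have the same mass and, after normalization, the same information matrix. The left side of~\eqref{eq:sens} depends on $\eta$ only through $M(\eta)$, so $\int\psi_\xi\dd\sigma=0$. Thus $\psi_\xi=\sum_j\psi_\xi(z_j)\ell_j\in\Lc$. By convexity, the difference quotients in~\eqref{eq:sens} with $t\le1$ are at most $\Psi(M(\eta))-\Psi(M(\xi))$. This proves (i).

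Taking $\eta=\delta_x$ in~\eqref{eq:sens} gives (iii) and the first part of (ii). Taking $\eta=\xi$ gives $\int\psi_\xi\dd\xi=0$, and hence the second part of (ii).
\end{proof}

We will compare the iterates with the designs
\begin{align}
\eta_t:=(1-t)\xi^*+\frac tn\sum_{j=1}^n\delta_{z_j}\qquad(t\in[0,1]).
\end{align}
Volume in $\Lc$ means Lebesgue measure in the coordinates $(\varphi(z_1),\dots,\varphi(z_n))$. For nonnegative $\rho\in\Lc$, we put
\begin{align}
I(\rho):=\{\varphi\in\Lc:0\le\varphi\le\rho\},\qquad v(\rho):=\operatorname{vol}I(\rho).
\end{align}
In convex geometry, $I(\rho)$ is known as the Macbeath region of the cone of nonnegative functions at $\rho/2$.

\begin{lm}\label{lm:vol}
Suppose Condition~\ref{cond:1} holds. Then $v(1)\ge(2n)^{-n}$, and every nonnegative $\rho\in\Lc$ satisfies
\begin{align}
t\,v(\rho)^{1/n}\le\int_X\rho\dd\eta_t\qquad(t\in[0,1]).
\end{align}
\end{lm}

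\begin{proof}
The functions $\frac12+\sum_ja_j\ell_j$ with $|a_j|\le1/(4n)$ lie in $I(1)$ and form a cube of side length $1/(2n)$. Moreover, $I(\rho)$ lies in a box with side lengths $\rho(z_j)$. The arithmetic-geometric mean inequality gives $t\,v(\rho)^{1/n}\le\frac tn\sum_j\rho(z_j)\le\int\rho\dd\eta_t$.
\end{proof}

\section{Adaptive discretization algorithms with rescaled violator search}

In this section, we define the two algorithms and prove their linear convergence. Each algorithm occasionally rescales its violator search. We call an iteration in which this happens an \emph{update}, and we write $s_k$ for the number of updates among the iterations $0,\dots,k-1$. For each algorithm we show two facts: the error decays geometrically in $s_k$, and the waiting time between updates is bounded.

\subsection{An algorithm without exchange}

The first algorithm changes its weight whenever the worst violation is small compared with the largest value of the sensitivity function, both measured relative to the current weight.

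\begin{algo}\label{algo:1}
Input: a finite set $X^0\subset X$ with $\Xifin(X^0)\ne\emptyset$ and an integer $R\ge8n$. Put $\rho_0:=1$. For $k=0,1,\dots$, do the following.
\begin{itemize}
\item[1.] Compute an optimal design $\xi^k$ on $X^k$ and put $\psi_k:=\psi_{\xi^k}$.
\item[2.] Compute a minimizer $x^k$ of $\psi_k/\rho_k$ over $X$ and put $\gamma_k:=-\psi_k(x^k)/\rho_k(x^k)$. If $\gamma_k\le0$, terminate. Otherwise put $X^{k+1}:=X^k\cup\{x^k\}$ and $u_k:=\psi_k/\gamma_k$.
\item[3.] If $\max_Xu_k/\rho_k\ge R$, perform the update $\rho_{k+1}:=\rho_k+u_k/n$. Otherwise put $\rho_{k+1}:=\rho_k$.
\end{itemize}
\end{algo}

For $R=\infty$, this is Algorithm~3.5 of~\cite{SSB} with zero tolerances. On a finite design space, Steps~2 and~3 need only one enumeration of $X$.

Since $u_k\ge-\rho_k$, we have $\rho_{k+1}\ge(1-1/n)\rho_k$. So all weights are strictly positive elements of $\Lc$, and the algorithm is well defined. The criterion values are finite and nonincreasing, and a terminal design is optimal by Lemma~\ref{lm:sens}(i). By the same lemma, every nonterminal iteration has the following properties.
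\begin{itemize}
\item[(a)] $u_k\in\Lc$, and $\int u_k\dd\eta\le0$ whenever $\Psi(M(\eta))\le\Psi(M(\xi^k))$.
\item[(b)] $u_k\ge-\rho_k$ on $X$, and $u_k(x^k)\le-\frac34\rho_k(x^k)$.
\item[(c)] $u_k\ge-\frac14\rho_k$ on $X^k$, and $X^{k+1}\supset X^k\cup\{x^k\}$.
\item[(d)] In an update, $\max_Xu_k/\rho_k\ge R$ and $\rho_{k+1}=\rho_k+u_k/n$. In any other iteration, $\max_Xu_k/\rho_k\le2R$ and $\rho_{k+1}=\rho_k$.
\end{itemize}
The next proof uses only (a)--(d) and $\rho_0=1$. The slack in these properties will be used in Section~\ref{sec:inexact}.

\begin{lm}\label{lm:1}
Suppose Conditions~\ref{cond:1} and~\ref{cond:2} hold, and consider Algorithm~\ref{algo:1}.
\begin{itemize}
\item[(i)] If $k\in K$, $t\in(0,1]$ and $\Psi(M(\eta_t))\le\Psi(M(\xi^l))$ for all $l<k$, then $t\le3n\,\mathrm e^{-s_k/(3n)}$.
\item[(ii)] Any $T_1:=(8R+1)^n+1$ consecutive nonterminal iterations contain an update.
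\end{itemize}
\end{lm}

\begin{proof}
As a first step, we show that an update at least doubles the volume. Let iteration $l$ be an update and write
\[
\rho_{l+1}=\sigma+w,\qquad\sigma:=(1-1/n)\rho_l,\qquad w:=(u_l+\rho_l)/n .
\]
By (b), $w\ge0$. Hence the nine sets
\[
I(\sigma)+\tfrac j8w\qquad(j=0,\dots,8)
\]
are contained in $I(\rho_{l+1})$. By (d), there is a point $y$ with $w(y)\ge(R+1)\rho_l(y)/n>8\sigma(y)$. At $y$, the functions in the $j$th set take values in $[\frac j8w(y),\frac j8w(y)+\sigma(y)]$. These intervals are pairwise disjoint, and so are the nine sets. Therefore
\begin{align}\label{eq:double}
v(\rho_{l+1})\ge9v(\sigma)=9(1-1/n)^nv(\rho_l)\ge\tfrac94v(\rho_l).
\end{align}

As a second step, we prove (i). By (a), we have $\int u_l\dd\eta_t\le0$ for all $l<k$, so $\int\rho_k\dd\eta_t\le\int\rho_0\dd\eta_t=1$. Lemma~\ref{lm:vol} and~\eqref{eq:double} now give
\[
t\cdot\frac{2^{s_k/n}}{2n}\le t\,v(\rho_k)^{1/n}\le1,
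\]
which implies (i).

As a third step, we prove (ii). Consider consecutive nonterminal iterations none of which is an update. They share one weight $\rho$, and we equip $\Lc$ with the norm $\|\varphi\|:=\max_X|\varphi|/\rho$. By (b) and (d), the functions $u_l$ of these iterations satisfy $\|u_l\|\le2R$. If $j<l$ are two of these iterations, then $x^j\in X^l$, so (b) and (c) give
\[
\|u_l-u_j\|\ge\frac{u_l(x^j)-u_j(x^j)}{\rho(x^j)}\ge\frac12 .
\]
The open balls of radius $1/4$ around the $u_l$ are thus pairwise disjoint and lie in the ball of radius $2R+1/4$ around $0$. Comparing volumes, we see that there are at most $(8R+1)^n$ of them.
\end{proof}

\subsection{An algorithm with exchange}

The third step above needs the earlier points $x^j$ to remain in the discretization. With exchange they may be lost, and the algorithm could keep inserting slightly different copies of discarded points. We prevent this by rounding, so that only boundedly many different search problems occur between two updates.

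A \emph{frame} is a basis of $\Lc$ consisting of nonnegative functions. A \emph{search rule} is a map $S$ that assigns to every $p\in\Lc$ with $\min_Xp<0$ a point $S(p)\in X$ with $p(S(p))<0$. For instance, $S(p)$ can be a global minimizer of $p$ with fixed tie-breaking, or the first negative point found by a deterministic search. What matters is that equal inputs give equal outputs.

We call a finite set $F\subset X$ \emph{independent} if the evaluations at its points are linearly independent functionals on $\Lc$. Equivalently, the matrices $m(x)$, $x\in F$, are affinely independent. Such a set has at most $n$ points. By Carath\'eodory's theorem, every information matrix is attained by a design with independent support.

\begin{algo}\label{algo:2}
Input: an independent set $X^0$ with $\Xifin(X^0)\ne\emptyset$, an integer $q\ge4n$, and a search rule $S$. Start with the frame $\varphi_i:=2+\ell_i$, $i=1,\dots,n$. For $k=0,1,\dots$, do the following.
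\begin{itemize}
\item[1.] Compute an optimal design $\xi^k$ on $X^k$ and put $\psi_k:=\psi_{\xi^k}$. After an update, simply keep the previous design. If $\psi_k$ vanishes identically, terminate.
\item[2.] Write $\psi_k=\sum_ic_i\varphi_i$, choose an index $i_*$ maximizing $|c_i|$, and put
\begin{align}
p_k:=\sum_{i=1}^n\Big\lceil\frac{q\,c_i}{|c_{i_*}|}\Big\rceil\varphi_i .
\end{align}
\item[3.] If $\min_Xp_k<0$, put $x^k:=S(p_k)$ and $X^{k+1}:=\supp\xi^k\cup\{x^k\}$. Otherwise perform an update: replace $\varphi_{i_*}$ by $p_k/n$ and put $X^{k+1}:=X^k$.
\end{itemize}
\end{algo}

Each iteration, updates included, involves one search over $X$. The function searched is affine in $m(x)$, like an ordinary sensitivity function. Apart from the current discretization and design, the algorithm stores only the $n^2$ coefficients of the frame. Stopping tests are given in Corollary~\ref{cor:term} and Example~\ref{ex:eff}.

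Let $\rho_k$ be the sum of the frame functions at the start of iteration $k$, and put $u_k:=q\psi_k/|c_{i_*}|$. As long as the $\varphi_i$ are nonnegative, upward rounding gives
\begin{align}\label{eq:sandwich}
u_k\le p_k\le u_k+\rho_k .
\end{align}

\begin{lm}\label{lm:wd}
Suppose Conditions~\ref{cond:1} and~\ref{cond:2} hold, and consider Algorithm~\ref{algo:2}.
\begin{itemize}
\item[(i)] At the start of every iteration $k$, the $\varphi_i$ form a frame, and $v(\rho_k)\ge4^{s_k}$.
\item[(ii)] Every $X^k$ is independent, and the criterion values are finite and nonincreasing. In a nonterminal iteration that is not an update, $x^k$ is a violator and $\Psi(M(\xi^{k+1}))<\Psi(M(\xi^k))$.
\end{itemize}
\end{lm}

\begin{proof}
(i) Initially, $\varphi_i\ge0$ and $\det(\varphi_i(z_j))=\det(2+\delta_{ij})=2n+1$. In an update, $p_k$ is nonnegative and its coefficient at $\varphi_{i_*}$ is $\pm q$. So the new functions are nonnegative, and the absolute value of the determinant is multiplied by $q/n\ge4$. This absolute value is the volume of the parallelepiped $\{\sum_ia_i\varphi_i:0\le a_i\le1\}$, which lies in $I(\rho_k)$.

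(ii) An update changes neither the discretization nor the design. In any other nonterminal iteration, \eqref{eq:sandwich} gives $u_k(x^k)\le p_k(x^k)<0$. Thus $x^k$ is a violator, and the value decreases strictly by Lemma~\ref{lm:sens}(iii). The function $\psi_k\in\Lc$ vanishes on $\supp\xi^k$ but not at $x^k$. So evaluation at $x^k$ is not a linear combination of the evaluations on $\supp\xi^k$. Independence therefore passes from $X^k$ to $X^{k+1}$.
\end{proof}

\begin{lm}\label{lm:2}
Suppose Conditions~\ref{cond:1} and~\ref{cond:2} hold, and consider Algorithm~\ref{algo:2}.
\begin{itemize}
\item[(i)] If $k\in K$, $t\in(0,1]$ and $\Psi(M(\eta_t))\le\Psi(M(\xi^l))$ for all $l<k$, then $t\le3n\,\mathrm e^{-s_k/(3n)}$.
\item[(ii)] Any $T_2:=\big(n+(2q+1)^n\big)^{n-1}+1$ consecutive nonterminal iterations contain an update.
\end{itemize}
\end{lm}

\begin{proof}
(i) If iteration $l<k$ is an update, then \eqref{eq:sandwich} and $\varphi_{i_*}\ge0$ give
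\[
\rho_{l+1}=\rho_l-\varphi_{i_*}+p_l/n\le(1+1/n)\rho_l+u_l/n .
\]
By Lemma~\ref{lm:sens}(i), $\int u_l\dd\eta_t\le0$. Each update thus multiplies the integral of the weight against $\eta_t$ by at most $1+1/n$. Since $\rho_0=2n+1$, Lemmas~\ref{lm:vol} and~\ref{lm:wd}(i) yield
\[
t\,4^{s_k/n}\le\int_X\rho_k\dd\eta_t\le(2n+1)\,\mathrm e^{s_k/n}.
\]
The assertion follows from $\log4-1>1/3$.

(ii) Let $k_0,\dots,k_1$ be consecutive nonterminal iterations without an update. They share one frame, and the coefficients of each $p_k$ are integers in $[-q,q]$. So at most $(2q+1)^n$ different functions $p_k$ occur. Because $x^k=S(p_k)$, the set
\[
Y:=\supp\xi^{k_0}\cup\{x^{k_0},\dots,x^{k_1}\}
\]
has at most $n+(2q+1)^n$ elements. By induction, it contains $\supp\xi^k$ for $k_0\le k\le k_1$. Each of these supports has at most $n-1$ elements, since it remains independent after the new point $x^k$ is added.

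Every $\xi^k$ is optimal on its own support, and the values decrease strictly along these iterations. Hence the supports are pairwise different. As $Y$ has at most $|Y|^{n-1}$ nonempty subsets with at most $n-1$ elements, we get $k_1-k_0+1\le|Y|^{n-1}<T_2$.
\end{proof}

\subsection{A linear convergence rate result}

We now combine the two parts of Lemmas~\ref{lm:1} and~\ref{lm:2}. With the smallest admissible inputs $R=8n$ and $q=4n$, the factor $r$ below depends only on $n$ and increases with $n$. It is therefore bounded away from $1$ in terms of $d$ alone.

\begin{thm}\label{thm:main}
Suppose Conditions~\ref{cond:1} and~\ref{cond:2} hold. Let $(\xi^k)_{k\in K}$ be generated by Algorithm~\ref{algo:1} or~\ref{algo:2}, and let $T:=T_1$ or $T:=T_2$, respectively. Put
\begin{align}
r:=\exp\Big(-\frac1{3nT}\Big),\qquad t_k:=4n\,r^k .
\end{align}
Then, for all $k\in K$ with $t_k\le1$,
\begin{align}\label{eq:compare}
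\Psi(M(\xi^k))\le\Psi(M(\eta_{t_k})).
\end{align}
Moreover, there is a $\tau\in(0,1]$ with $\Psi(M(\eta_\tau))<\infty$. For every such $\tau$ and all $k\in K$,
\begin{align}\label{eq:linear}
\Psi(M(\xi^k))-\Psi^*\le Cr^k,\qquad
C:=\frac{4n}{\tau}\Big(\max\big\{\Psi(M(\xi^0)),\Psi(M(\eta_\tau))\big\}-\Psi^*\Big).
\end{align}
In Algorithm~\ref{algo:2}, one also has $|X^k|\le n\le d(d+1)/2+1$ for all $k\in K$.
\end{thm}

If $\Psi$ is finite on $M(\Xi(X))$, as assumed for~\eqref{eq:ssb}, one can take $\tau=1$.

\begin{proof}
As a first step, we prove~\eqref{eq:compare}. Part (i) of Lemma~\ref{lm:1} or~\ref{lm:2} shows by contraposition that
\begin{align}\label{eq:post}
\min_{l\le k}\Psi(M(\xi^l))<\Psi(M(\eta_t))\qquad\text{whenever}\qquad3n\,\mathrm e^{-s_k/(3n)}<t\le1 .
\end{align}
Part (ii) gives $s_k\ge\lfloor k/T\rfloor>k/T-1$. Since $n\ge2$, it follows that
\[
3n\,\mathrm e^{-s_k/(3n)}<3n\,\mathrm e^{1/6}r^k<t_k .
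\]
So \eqref{eq:post} applies to $t=t_k$ if $t_k\le1$. The criterion values are nonincreasing, so the minimum in~\eqref{eq:post} is attained at $l=k$.

As a second step, we prove~\eqref{eq:linear}. The limit~\eqref{eq:sens} with $\xi=\xi^*$ and $\eta=\eta_1$ is finite, so a suitable $\tau$ exists. If $t_k\le\tau$, then \eqref{eq:compare} and convexity give
\[
\Psi(M(\xi^k))-\Psi^*\le\frac{t_k}{\tau}\big(\Psi(M(\eta_\tau))-\Psi^*\big)\le Cr^k .
\]
If $t_k>\tau$, then monotonicity gives
\[
\Psi(M(\xi^k))-\Psi^*\le\frac{t_k}{\tau}\big(\Psi(M(\xi^0))-\Psi^*\big)\le Cr^k .
\]
Finally, the bound on $|X^k|$ follows from Lemma~\ref{lm:wd}(ii).
\end{proof}

For locally smooth criteria, the usual stopping test is also met after logarithmically many iterations.

\begin{cor}\label{cor:term}
In the situation of Theorem~\ref{thm:main}, suppose there is a $C'\ge0$ with
\begin{align}\label{eq:smooth}
\Psi\big((1-\alpha)M(\xi^k)+\alpha m(x)\big)\le\Psi(M(\xi^k))+\alpha\psi_k(x)+C'\alpha^2
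\end{align}
for all $k\in K$, $x\in X$ and $\alpha\in[0,1/2]$. Then
\begin{align}
\min_X\psi_k\ge-(2C+C'/2)\,r^{k/2}\qquad(k\in K).
\end{align}
In particular, the test $\min_X\psi_k\ge-\varepsilon$, which certifies $\varepsilon$-optimality, is passed after $O(\log(1/\varepsilon))$ iterations.
\end{cor}

\begin{proof}
The left side of~\eqref{eq:smooth} is at least $\Psi^*$. Hence $-\psi_k(x)\le Cr^k/\alpha+C'\alpha$ for $\alpha\in(0,1/2]$, and we choose $\alpha=r^{k/2}/2$. The test certifies $\varepsilon$-optimality by Lemma~\ref{lm:sens}(i).
\end{proof}

Under~\eqref{eq:smooth}, the violators we insert are thus approximate strongest violators in the sense of~\cite{SSB}, with geometrically decreasing tolerances.

\subsection{Inexact subproblems and nondifferentiable criteria}\label{sec:inexact}

Without exchange, neither exact solutions nor Condition~\ref{cond:2} are essential.

\begin{thm}\label{thm:inexact}
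Suppose Condition~\ref{cond:1} holds, let $R\ge8n$ be an integer, and put $\rho_0:=1$. Consider finite sets $X^k$, designs $\xi^k\in\Xifin(X^k)$, points $x^k$ and functions $u_k,\rho_k$ that satisfy (a)--(d) for every nonterminal $k\in K$. Define $t_k$ as in Theorem~\ref{thm:main} with $T=T_1$. Then
\begin{align}
\min_{l\le k}\Psi(M(\xi^l))\le\Psi(M(\eta_{t_k}))\qquad(k\in K,\ t_k\le1).
\end{align}
If $\Psi(M(\eta_\tau))<\infty$ for some $\tau\in(0,1]$, then \eqref{eq:linear} holds with this minimum in place of $\Psi(M(\xi^k))$.
\end{thm}

\begin{proof}
By (a), (b) and (d), the weights are strictly positive elements of $\Lc$. The proof of Lemma~\ref{lm:1} used nothing beyond (a)--(d), so both of its conclusions hold. The proof of Theorem~\ref{thm:main} then applies to the nonincreasing sequence $\min_{l\le k}\Psi(M(\xi^l))$.
\end{proof}

We note three uses of this theorem.

\emph{Inexact subproblems.} Under Condition~\ref{cond:2}, property (a) holds for $u_k=\psi_{\xi^k}/\gamma_k$ with any $\xi^k\in\Xifin(X^k)$ and any $\gamma_k>0$. Property (b) asks for an upper bound $\gamma_k$ on the weighted violation and a point attaining three quarters of it. Property (c) asks that the weighted violation within $X^k$ be at most $\gamma_k/4$. The maximum in (d) is needed only up to a factor of $2$. All of these are fixed relative accuracies.

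\emph{Nondifferentiable criteria.} Let $\dom\Psi=\pd$, as for the E-criterion, and let $\xi^k$ be optimal on $X^k$. If a convex function is minimized over a polytope at an interior point of its domain, then the negative of some subgradient is normal to the polytope there (Theorem~27.4 of~\cite{Ro}). So there is a $G_k\in\partial\Psi(M(\xi^k))$ such that
\[
g_k(x):=\tr\big(G_k(m(x)-M(\xi^k))\big)
\]
is nonnegative on $X^k$. By the subgradient inequality, $g_k$ satisfies Lemma~\ref{lm:sens}(i). Algorithm~\ref{algo:1} with $g_k$ in place of $\psi_k$ therefore has properties (a)--(d). Every $\tau<1$ is admissible, because $M(\eta_\tau)\ge(1-\tau)M(\xi^*)$.

\emph{Additional points.} Property (c) allows us to insert an ordinary strongest violator along with $x^k$. The proof of~\eqref{eq:ssb} in~\cite{SSB} needs only exact discretized solutions and that $X^{k+1}$ contain $\supp\xi^k$ and a strongest violator. Under its hypotheses, this two-point variant of Algorithm~\ref{algo:1} thus satisfies \eqref{eq:ssb} and~\eqref{eq:linear} simultaneously.

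\section{Application examples}

In this section, we specialize the rate to the standard criteria and compare it with~\eqref{eq:ssb}.

\begin{ex}\label{ex:eff}
Let $X$ be compact, let $m$ be continuous, and assume that some design has a nonsingular information matrix. Consider
\[
\Psi_0(M):=-\log\det M,\qquad\Psi_p(M):=(\tr M^{-p})^{1/p}\quad(0<p<\infty),
\]
with value $\infty$ at singular matrices. These criteria are antitonic, satisfy Conditions~\ref{cond:1} and~\ref{cond:2}, and have locally Lipschitz derivatives on $\pd$ (Proposition~2.12 and Example~2.23 of~\cite{SSB}). The efficiency $\operatorname{eff}(\xi)$ is $(\det M(\xi)/\det M(\xi^*))^{1/d}$ for $p=0$ and $\Psi^*/\Psi_p(M(\xi))$ for $p>0$.

Since $M(\eta_t)\ge(1-t)M(\xi^*)$, antitonicity and homogeneity give $\operatorname{eff}(\eta_t)\ge1-t$. By~\eqref{eq:post} and the estimate following it, both algorithms satisfy
\begin{align}\label{eq:eff}
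\operatorname{eff}(\xi^k)\ge1-3n\,\mathrm e^{-s_k/(3n)}\ge1-4n\,r^k\qquad(k\in K).
\end{align}
Counting updates thus provides a stopping test: $\lceil3n\log(3n/\varepsilon)\rceil$ updates certify efficiency $1-\varepsilon$. In Algorithm~\ref{algo:2}, these are the only iterations in which nonnegativity on all of $X$ must be verified. By Section~\ref{sec:inexact}, \eqref{eq:eff} also holds for the E-criterion without exchange.

Corollary~\ref{cor:term} applies to every $\Psi_p$ with $p<\infty$. Indeed, the matrices $M(\xi^k)$ lie in a sublevel set of $\Psi_p$ within $M(\Xi(X))$, which is a compact subset of $\pd$. The matrices in~\eqref{eq:smooth} are bounded and dominate $M(\xi^k)/2$. They therefore lie in a compact convex subset of $\pd$, on which $D\Psi_p$ is Lipschitz.
\end{ex}

\begin{ex}\label{ex:grid}
Consider $f(x,\theta)=\theta_1+\theta_2x$ with $\varsigma=1$ on the grid $X=\{j/N:|j|\le N\}$. Then
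\[
m(x)=\begin{pmatrix}1&x\\x&x^2\end{pmatrix}.
\]
The vertex $m(0)$ has Frobenius distance $N^{-2}$ from the midpoint of $m(\pm1/N)$. The pyramidal width equals the least distance between a proper face and the convex hull of the remaining points~\cite{PR}, so it is at most $N^{-2}$. The diameter is at least $1$, and $\mu\le L$. Hence the upper bound on $r_0$ in~\eqref{eq:ssb} is at least $1-N^{-4}$ for every admissible criterion. In Theorem~\ref{thm:main}, we have $n=3$ for every $N$ and also for $X=[-1,1]$, so one factor $r$ serves all these design spaces.
\end{ex}

\begin{ex}
The dynamic reactor model in Section~4.2 of~\cite{SSB} has six parameters and three outputs. Every $m(x)$ is therefore singular, the A- and D-criteria are not finite on $M(\Xi(X))$, and the hypotheses of~\eqref{eq:ssb} fail even on a finite grid. Estimate~\eqref{eq:eff} applies with $n\le22$ on every compact design space on which $m$ is continuous and a nonsingular design exists.
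\end{ex}

\begin{thebibliography}{99}\small
\bibitem{AST} S.~D.~Ahipa\c{s}ao\u{g}lu, P.~Sun, M.~J.~Todd: Linear convergence of a modified Frank--Wolfe algorithm for computing minimum-volume enclosing ellipsoids. Optim. Methods Softw. 23 (2008).
\bibitem{AK} B.~Awerbuch, R.~Kleinberg: Online linear optimization and adaptive routing. J. Comput. System Sci. 74 (2008).
\bibitem{BN} W.~Ben-Ameur, J.~Neto: Acceleration of cutting-plane and column generation algorithms: applications to network design. Networks 49 (2007).
\bibitem{BCFW} K.~Bredies, M.~Carioni, S.~Fanzon, D.~Walter: Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. arXiv:2110.06756.
\bibitem{DVZ} D.~Dadush, L.~A.~V\'egh, G.~Zambelli: Rescaling algorithms for conic feasibility. Math. Oper. Res. 45 (2020).
\bibitem{DM} Y.~Disser, N.~Mosis: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.
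\bibitem{DV} J.~Dunagan, S.~Vempala: A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program. 114 (2008).
\bibitem{FGW} A.~Flinth, F.~de~Gournay, P.~Weiss: On the linear convergence rates of exchange and continuous methods for total variation minimization. arXiv:1906.09919.
\bibitem{Ga} D.~Garber: Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
\bibitem{Ho} C.~A.~Holloway: An extension of the Frank and Wolfe method of feasible directions. Math. Program. 6 (1974).
\bibitem{LJ} S.~Lacoste-Julien, M.~Jaggi: On the global linear convergence of Frank--Wolfe optimization variants. NeurIPS (2015).
\bibitem{LSW} Y.~T.~Lee, A.~Sidford, S.~C.~Wong: A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874.
\bibitem{PR} J.~Pe\~na, D.~Rodr\'iguez: Polytope conditioning and linear convergence of the Frank--Wolfe algorithm. Math. Oper. Res. 44 (2019).
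\bibitem{PW} K.~Pieper, D.~Walter: Linear convergence of accelerated conditional gradient algorithms in spaces of measures. arXiv:1904.09218.
\bibitem{Po} S.~Pokutta: Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621.
\bibitem{Ro} R.~T.~Rockafellar: Convex Analysis. Princeton University Press (1970).
\bibitem{SSB} J.~Schmid, P.~Seufert, M.~Bortz: Adaptive discretization algorithms for locally optimal experimental design. arXiv preprint (June 2024).
\bibitem{SSSSK} J.~Schmid, P.~Seufert, J.~Schwientek, T.~Seidel, K.-H.~K\"ufer: An adaptive discretization algorithm for locally optimal experimental design with constraints. arXiv:2604.18511.
\bibitem{Va} P.~M.~Vaidya: A new algorithm for minimizing convex functions over convex sets. Math. Program. 73 (1996).
\bibitem{Ve} A.~F.~Veinott: The supporting hyperplane method for unimodal programming. Oper. Res. 15 (1967).
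\bibitem{We} P.~Wentges: Weighted Dantzig--Wolfe decomposition for linear mixed-integer programming. Int. Trans. Oper. Res. 4 (1997).
\bibitem{YL} B.~Yamnitsky, L.~A.~Levin: An old linear programming algorithm runs in polynomial time. FOCS (1982).
\bibitem{YBT} M.~Yang, S.~Biedermann, E.~Tang: On optimal designs for nonlinear models: a general and efficient algorithm. J. Amer. Statist. Assoc. 108 (2013).
\bibitem{Zh} R.~Zhao: New analysis of an away-step Frank--Wolfe method for minimizing log-homogeneous barriers. arXiv preprint (2023).
\end{thebibliography}

\end{document}
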